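\documentclass[a4paper,12pt]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ci}{\perp}
\newcommand{\ra}{\rightarrow}
\newcommand{\la}{\leftarrow}
\newcommand{\bi}{\leftrightarrow}

\begin{document}

\title[Short Proofs for Marginal AMP Chain Graphs]{Markov Properties and Markov Equivalence of Marginal AMP Chain Graphs: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pe\~na proved that the pairwise and global Markov properties of a marginal AMP chain graph are equivalent for compositional graphoids. He also proved that two such graphs are Markov equivalent exactly when their adjacencies and triplexes agree. We give short and self-contained proofs of both theorems, in their original generality.

The two proofs share one lemma, which reduces all the separations of a graph to one statement per missing edge. The first theorem follows by rewriting the pairwise statements. The second follows by checking the statements for one graph on a single piece of a shortest route in the other.
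\end{abstract}

\maketitle

\section{Introduction}

A chain graph (CG) arranges its nodes in ordered blocks, with symmetric edges inside the blocks and directed edges between them. Independencies can be read from it in several ways, among them the AMP interpretation \citep{AMP2001} and the multivariate regression (MVR) interpretation \citep{CW1993}. \citet{Pena2014} combined these two in the marginal AMP (MAMP) CGs. His main theorem on them says that the separations of a MAMP CG are exactly the consequences of certain pairwise statements under the compositional graphoid properties (his Theorems 5 and 6). A companion theorem characterizes Markov equivalence (his Theorem 7). The original proofs are two separate and long case analyses.

In this paper, we derive both theorems from one lemma. It rests on an observation about a separation from whose conditioning set no node can be dropped. If that set meets the last block involved, then it does so only in nodes that have no spouses, have all their parents in the set, and lie on undirected routes between the two separated nodes. Thus, we never have to work out how undirected and bidirected edges interact inside a block. The lemma also removes most of the difficulty from Markov equivalence, because it leaves only one convenient conditioning set to be examined for each missing edge. No result from the literature is assumed.

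Section \ref{sec:pre} fixes the notation. Section \ref{sec:mamp} recalls MAMP CGs and states the results. Section \ref{sec:dis} compares our arguments with earlier ones and says which steps are borrowed. All the proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

Our graphs have a finite node set $V$, no loops and no multiple edges. We write $A$ for the set $\{A\}$. A directed edge $A \ra B$ has a \emph{tail} at $A$ and an \emph{arrowhead} at $B$. A bidirected edge $A \bi B$ has two arrowheads. An undirected edge $A - B$ has neither tails nor arrowheads. For $X \subseteq V$, the parents $pa_G(X)$, neighbors $ne_G(X)$ and spouses $sp_G(X)$ are the nodes $A \notin X$ such that $G$ has, respectively, an edge $A \ra B$, $A - B$ or $A \bi B$ with $B \in X$.

A \emph{route} is a sequence $V_0, \ldots, V_n$ in which consecutive nodes are adjacent, and a \emph{path} is a route without repetitions. We denote by $san_G(X)$ the nodes $A \notin X$ with a route $A \ra \cdots \ra B$ to some $B \in X$. We denote by $de_G(A)$ the nodes other than $A$ that can be reached from $A$ without traversing a directed edge backwards. The \emph{component} $cc_G(A)$ consists of $A$ and the nodes that can be reached from it along undirected and bidirected edges. The \emph{undirected component} $uc_G(A)$ is defined in the same way with undirected edges only.

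The \emph{inner nodes} of a route are $V_1, \ldots, V_{n-1}$, where different occurrences of a node are treated separately. An inner node \emph{has} a tail or an arrowhead if one of its two edges in the route has one at it. It is a \emph{triplex node} if it has an arrowhead and no tail. So a non-triplex inner node either has a tail or lies between two undirected edges. We often use the following immediate fact.

\begin{itemize}
\item[{\bf F}.] If we start at a directed edge of a route and follow the route in that direction for as long as the edges are directed the same way, then we stop at a triplex node or at an end of the route.
\end{itemize}

An independence model $M$ consists of statements $X \ci_M Y | Z$ about disjoint subsets of $V$. Those with $X$ or $Y$ empty always hold. The model is a \emph{compositional graphoid} if it is symmetric in $X$ and $Y$ and, for all disjoint $X$, $Y$, $W$ and $Z$, the statement $X \ci_M Y \cup W | Z$
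\begin{itemize}
\item implies $X \ci_M Y | Z$ (decomposition) and $X \ci_M Y | Z \cup W$ (weak union),
\item follows from $X \ci_M Y | Z$ and $X \ci_M W | Z$ (composition),
\item follows from $X \ci_M Y | Z \cup W$ and $X \ci_M W | Z$ (contraction), and
\item follows from $X \ci_M Y | Z \cup W$ and $X \ci_M W | Z \cup Y$ (intersection).
\end{itemize}
We use symmetry and decomposition without mention. The model is \emph{weakly transitive} if, for every node $C \notin X \cup Y \cup Z$, the statements $X \ci_M Y | Z$ and $X \ci_M Y | Z \cup C$ together imply $X \ci_M C | Z$ or $C \ci_M Y | Z$.

\section{Marginal AMP CGs}\label{sec:mamp}

Following \citet{Pena2014}, a graph $G$ is a \emph{MAMP CG} when it meets three constraints.
\begin{itemize}
\item[{\bf C1}.] There is no edge $A \ra B$ with $A \in de_G(B)$, i.e. no semidirected cycle.
\item[{\bf C2}.] There is no edge $A \bi B$ with $B \in uc_G(A)$.
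\item[{\bf C3}.] If a node has a spouse, then any two of its neighbors are joined by an undirected edge.
\end{itemize}
By C1, the components can be ordered so that every directed edge goes from an earlier component to a later one. We fix such an order, and call a node earlier or later than another if its component is. The \emph{past} $pst_G(A)$ is the set of nodes earlier than $A$. By C1 and C2, every edge inside an undirected component is undirected.

A route is \emph{$Z$-open} if its triplex nodes belong to $Z \cup san_G(Z)$, and each of its non-triplex inner nodes that belongs to $Z$ lies between two undirected edges and has, in $G$, either a spouse or a parent outside $Z$. (The spouse may be in $Z$.) For disjoint $X$, $Y$ and $Z$, the \emph{separation} $X \ci_G Y | Z$ means that no $Z$-open \emph{path} joins $X$ and $Y$. The set of all separations is $I(G)$.

It is easier to work with a condition that looks only at whether the node itself is in $Z$. We call a route \emph{$Z$-active} if
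\begin{itemize}
\item each inner node outside $Z$ is a non-triplex node, and
\item each inner node in $Z$ has no tail, and has an arrowhead unless it has a spouse in $G$.
\end{itemize}
The next two lemmas are essentially known (see Section \ref{sec:dis}). From now on, $G$ is a MAMP CG.

\begin{lemma}\label{lem:routes}
Two distinct nodes outside $Z$ are joined by a $Z$-open path iff they are joined by a $Z$-open route iff they are joined by a $Z$-active route.
\end{lemma}

\begin{lemma}\label{lem:graphoid}
$I(G)$ is a weakly transitive compositional graphoid.
\end{lemma}

We now come to the central lemma. Let $T \subseteq V$ contain every node that has no spouse. Let $A$ and $B$ be distinct non-adjacent nodes with $B$ not later than $A$. With $P = pst_G(A)$ and $U = uc_G(A)$, put
\[
Z_{AB} =
\begin{cases}
\bigl(P \cup (U \cap T)\bigr) \setminus \{A,B\} & \text{if } B \in U,\\
P \setminus B & \text{otherwise.}
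\end{cases}
\]
The statements $A \ci B | Z_{AB}$ form the \emph{ordered base} of $G$ for $T$.

\begin{example}
Let $G$ have the edges $A - C$, $B - C$, $C - D$, $D \bi E$ and $F \ra C$. Then, $Z_{AF} = \emptyset$ and $Z_{AE} = \{F\}$. Moreover, $Z_{AB} = \{C,D,F\}$ if $T = V$, whereas $Z_{AB} = \{C,F\}$ if $T$ contains only the nodes without spouses.
\end{example}

\begin{lemma}\label{lem:key}
A compositional graphoid that contains an ordered base of $G$ contains $I(G)$.
\end{lemma}

The \emph{pairwise separation base} of \citet{Pena2014} consists of the following statements, where $A$ and $B$ range over the distinct non-adjacent nodes. We have merged his first and third kinds of statement into P1.
\begin{itemize}
\item[{\bf P1}.] $A \ci B | pa_G(A)$, if $B \notin de_G(A)$ or $B \in cc_G(A) \setminus uc_G(A)$.
\item[{\bf P2}.] $A \ci B | ne_G(A) \cup pa_G(A \cup ne_G(A))$, if $B \in uc_G(A)$.
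\end{itemize}
Let $cl(G)$ be the smallest compositional graphoid containing them. Lemma \ref{lem:key} with $T = V$ yields the difficult inclusion in the main theorem.

\begin{theorem}[{\citealp[Theorems 5 and 6]{Pena2014}}]\label{the:pairwise}
Every MAMP CG $G$ satisfies $cl(G) = I(G)$.
\end{theorem}

\subsection{Markov Equivalence}

A \emph{triplex} of $G$ is a pair $(\{A,B\},C)$ such that $A$ and $B$ are non-adjacent and $A, C, B$ is a path in which $C$ is a triplex node.

\begin{theorem}[{\citealp[Theorem 7]{Pena2014}}]\label{the:triplex}
Let $G$ and $H$ be MAMP CGs over $V$. Then, $I(G) = I(H)$ iff $G$ and $H$ have the same adjacencies and triplexes.
\end{theorem}

For this theorem, we apply Lemma \ref{lem:key} to the compositional graphoid $I(H)$, now with the smallest possible $T$.

\section{Discussion}\label{sec:dis}

We have obtained the two theorems from a common lemma. The only earlier proofs for MAMP CGs that we know of are those of \citet{Pena2014}. There, Lemma \ref{lem:graphoid} is deduced from the Gaussian faithfulness theorem of \citet{LPM2001}, and the inclusion $cl(G) \subseteq I(G)$ is checked in eighteen cases. The reverse inclusion takes five auxiliary lemmas and a nested induction. Markov equivalence is proved by transferring an open path from one graph to the other for an arbitrary conditioning set. This requires nested cases and two further stages, one for the non-triplex nodes in that set and one for the triplex nodes outside it.

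Two steps account for most of the saving here. Part 2 of the proof of Lemma \ref{lem:key} replaces the analysis of the separations inside a component. The choice of the subroute $\sigma$ in the proof of Theorem \ref{the:triplex} replaces the transfer of open paths.

Several other steps are borrowed. The induction on the conditioning set, the removal of a node by weak transitivity and the addition of parents by contraction all occur in Pe\~na's proof of his Theorem 6. The calculation in Lemma \ref{lem:past} occurs in the proof of his Lemma 5. Separation by routes was used by \citet{Koster2002}, among others. For MAMP CGs, a variant of Lemma \ref{lem:routes} is stated by \citet[proof of Theorem 9]{Pena2014} and proved by \citet[Lemma 3]{LS2018}. Our proofs of Lemma \ref{lem:routes} and of the compositional graphoid properties are condensed versions of those of their Lemma 3 and Theorem 1. Part 1 of the proof of Lemma \ref{lem:key} adapts the argument of \citet{PP1987} for undirected graphs. Pairwise statements that condition on the whole past, or on all non-descendants, appear in \citet{SW2016} and \citet{AMP2001}. Finally, Theorem \ref{the:triplex} extends theorems of \citet{VP1990} and \citet{AMP2001}. Its ``only if'' argument and the use of shortcuts along a shortest route are standard in that line of work.

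Related results for other families do not cover MAMP CGs. The pairwise theorems of \citet{SL2014} and \citet{LS2018} exclude undirected edges with the AMP interpretation. The equivalence theorems of \citet{MS2026} concern a different separation criterion. \citet{Pena2016} treats an extension of AMP CGs without bidirected edges. Nor do the two theorems follow directly from their AMP versions by replacing each bidirected edge with a latent parent. The closure $cl(G)$ has no statements about the latent nodes, and equivalent MAMP CGs may have different bidirected edges.

\section*{Appendix: Proofs}

\begin{proof}[{\bf Proof of Lemma \ref{lem:routes}}]
Open paths and active routes are open routes. An open route is made active by detours. Replace each triplex node $C \notin Z$ with $C \ra \cdots \ra D \la \cdots \la C$, following a shortest directed route from $C$ to $Z$. Replace each non-triplex node $C \in Z$ without spouses with $C \la D \ra C$, where $D \in pa_G(C) \setminus Z$.

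It remains to show that a shortest open route $V_0, \ldots, V_n$ between the two nodes is a path. Its ends occur only once. Suppose that $V_i = V_j = C$ with $0 < i < j < n$. Delete the part between $V_i$ and $V_j$ and merge these two occurrences. We show that the shorter route is open, for which only the merged node needs checking.

Suppose that it is a triplex node, say with an arrowhead from $V_{i-1}$. In the old route, either $V_i$ is a triplex node or $V_i \ra V_{i+1}$. In the latter case F leads to a triplex node, since by C1 we stop before $V_j$. Either way, $C \in Z \cup san_G(Z)$.

Suppose that it is a non-triplex node in $Z$. Neither $V_i$ nor $V_j$ had a tail, so it lies between two undirected edges. If $V_i - V_{i+1}$, then the required spouse or parent exists because the old route is open. Otherwise, $V_{i+1}$ is a spouse of $C$, or it is a parent of $C$ that has a tail and so is outside $Z$.
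\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:graphoid}}]
Symmetry is clear. The other five compositional graphoid properties follow from
\[
X \ci_G Y \cup W | Z \iff X \ci_G Y | Z_1 \text{ and } X \ci_G W | Z_2,
\]
where $Z_1 \in \{Z, Z \cup W\}$ and $Z_2 \in \{Z, Z \cup Y\}$. To prove this, take an active route from $X$ that violates one of the three statements, and cut it at its first node in $Y \cup W$. The result has no inner node in $Y \cup W$, so it is active for each of $Z$, $Z_1$ and $Z_2$. Thus, both sides fail.

For weak transitivity, take $Z$-active routes from $X$ to $C$ and from $C$ to $Y$, each containing $C$ only once. Their concatenation is $(Z \cup C)$-active if $C$ is a triplex node in it, and $Z$-active otherwise.
\end{proof}

\begin{lemma}\label{lem:past}
Let $M$ be a compositional graphoid such that
\begin{equation}\label{eq:local}
C \ci_M pst_G(C) \setminus pa_G(C) \,|\, pa_G(C) \quad \text{for all } C \in V.
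\end{equation}
Let $P = pst_G(A)$, $S \subseteq cc_G(A) \setminus A$, $pa_G(A \cup S) \subseteq Q \subseteq P$ and $B \notin A \cup S \cup Q$. Then, $A \ci_M B | S \cup Q$ iff $A \ci_M B | S \cup (P \setminus B)$.
\end{lemma}

\begin{proof}
Weak union gives $C \ci_M P \setminus Q | Q$ for each $C \in A \cup S$. Hence, $A \ci_M P \setminus Q | S \cup Q$ by composition and weak union. If $B \in P$, this implies both statements. If $B \notin P$, it makes each of them equivalent to $A \ci_M B \cup (P \setminus Q) | S \cup Q$, the first by composition and the second by contraction and weak union.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:key}}]
Let $M$ be a compositional graphoid containing the ordered base for $T$. Repeated intersection on the statements $C \ci_M B | pst_G(C) \setminus B$, with $B \in pst_G(C) \setminus pa_G(C)$, gives (\ref{eq:local}).

\medskip
\noindent{\bf Part 1.} Let $U$ be an undirected component with past $P$, and let $A, B \in U$ be distinct. We claim that
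\begin{equation}\label{eq:undirected}
A \ci_M B | S \cup P
\end{equation}
whenever $S \subseteq (U \cap T) \setminus \{A,B\}$ meets every undirected path between $A$ and $B$. We use induction on the number of nodes of $U \cap T$ outside $S \cup \{A,B\}$. If there are none, then (\ref{eq:undirected}) is in the ordered base. Otherwise, let $C$ be one. Then, $S$ meets all the undirected paths from $C$ to $A$ or all those from $C$ to $B$, say the former. The induction hypothesis gives $A \ci_M B | S \cup C \cup P$ and $A \ci_M C | S \cup (B \cap T) \cup P$. Now (\ref{eq:undirected}) follows by intersection if $B \in T$, and by contraction if $B \notin T$.

\medskip
\noindent{\bf Part 2.} Suppose that $I(G) \not\subseteq M$. By composition, some separation $A \ci_G B | Z$ of two nodes is not in $M$. Choose one with $|Z|$ minimum and, subject to this, with the sum of the positions of $cc_G(A)$ and $cc_G(B)$ in the order minimum.

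No $C \in Z$ satisfies $A \ci_G B | Z \setminus C$. Otherwise, weak transitivity would give, say, $A \ci_G C | Z \setminus C$. Both statements would be in $M$ by minimality, and so would $A \ci B | Z$ by composition and weak union.

Let $K$ be the last component that meets $Z \cup \{A,B\}$, and let $S = Z \cap K$. For each $C \in S$, take a $(Z \setminus C)$-active route $\rho_C$ between $A$ and $B$. None of its inner nodes in $K$ has a tail, since F would lead to a node of $Z \cup \{A,B\}$ later than $K$. So every occurrence of $C$ lies between two undirected edges. But $\rho_C$ is not $Z$-open, by Lemma \ref{lem:routes}. Therefore, $C$ occurs in $\rho_C$, and
\begin{equation}\label{eq:S}
sp_G(C) = \emptyset \text{ and } pa_G(C) \subseteq Z \quad \text{for every } C \in S.
\end{equation}
A triplex node of $\rho_C$ in $K$ would be in $S$. By (\ref{eq:S}), its arrowhead would come from a parent in $Z \setminus C$, which cannot have a tail. Thus, every inner node of $\rho_C$ in $K$ lies between two undirected edges. Moving outwards from $C$, we see that the whole of $\rho_C$ is undirected. We conclude that either $S = \emptyset$, or $S \cup \{A,B\}$ lies in one undirected component.

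\medskip
\noindent{\bf Part 3.} In both cases, we may assume that $A \in K$. Let $P = pst_G(A)$ and $R = pa_G(A) \setminus Z$. Since $A$ and $B$ are separated, they are non-adjacent, and $S$ meets every undirected path between them. We have $A \ci_M B | S \cup (P \setminus B)$. Indeed, if $B \in uc_G(A)$ this is (\ref{eq:undirected}), as $S \subseteq T$ by (\ref{eq:S}). If not, then $S = \emptyset$ and the statement is in the ordered base. By (\ref{eq:S}), Lemma \ref{lem:past} applies with $Q = (Z \cap P) \cup R$, and it gives $A \ci_M B | Z \cup R$.

Each $D \in R$ satisfies $D \ci_G B | Z$, because a $Z$-active route from $D$ to $B$ stays active when $A \la D$ is put in front of it. As $D$ is earlier than $A$, minimality gives $D \ci_M B | Z$. Then, $R \ci_M B | Z$ by composition, and $A \ci_M B | Z$ by contraction. This contradicts our choice.
\end{proof}

We call an inner node of a route \emph{shielded} if the nodes just before and just after it are equal or adjacent.

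\begin{lemma}\label{lem:short}
Let $\rho$ be a shortest $Z$-active route between two distinct nodes outside $Z$ in a MAMP CG. If $C, D, E$ is a subroute of $\rho$ with $D$ shielded, then
\begin{itemize}
\item[(a)] the subroute is not $C - D - E$,
\item[(b)] if $D \notin Z$, then $C \in Z$ and $D \ra E$, or $E \in Z$ and $C \la D$, and
\item[(c)] some inner node of $\rho$ is outside $Z$.
\end{itemize}
In particular, by {\rm (a)} and {\rm C3}, every inner node of $\rho$ in $Z$ is a triplex node.
\end{lemma}

\begin{proof}
Shorten $\rho$ by deleting $D$, and merging $C$ and $E$ if they are equal. We show that the result is active if one of the assertions fails. Only $C$ and $E$ need checking, and only if they are inner nodes. The ends of $\rho$ occur once, so both are inner nodes when $C = E$.

(a) If $C \neq E$, then the new edge is undirected and nothing changes at $C$ or $E$. Let $C = E$. If $C \notin Z$, then neither remaining edge has an arrowhead at $C$. If $C \in Z$, then neither has a tail at $C$, and both have an arrowhead there unless $C$ has a spouse.

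(b) By (a), $D$ has a tail, say $D \ra E$. As (b) fails, $C \notin Z$. If the other edge is not $C \la D$, then $C$ is earlier than $E$. So the new edge is $C \ra E$, which gives $C$ a tail and changes nothing at $E$. If the other edge is $C \la D$, then also $E \notin Z$. So each of $C$ and $E$ is an end of $\rho$ or has a tail on its remaining edge.

(c) All the inner nodes are in $Z$, so none has a tail. Suppose that $C$ is an inner node. Then, $C$ and $D$ are in the same component and $E$ is not later, so $C$ acquires no tail. If $C$ has no spouse, then the deleted edge is $C - D$, so $C$ has an arrowhead on its remaining edge. The same holds for $E$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:pairwise}}]
For a node $A$, write $K = cc_G(A)$, $U = uc_G(A)$ and $P = pst_G(A)$.

We first show that $I(G) \subseteq cl(G)$. By P1 and composition, $M = cl(G)$ satisfies (\ref{eq:local}). Let $B \neq A$ be neither adjacent to $A$ nor later than $A$. If $B \notin U$, then Lemma \ref{lem:past} turns P1 into $A \ci_M B | P \setminus B$. If $B \in U$, it turns P2 into $A \ci_M B | ne_G(A) \cup P$. Composition over all such $B \in U$ and weak union then give $A \ci_M B | (P \cup U) \setminus \{A,B\}$. Thus, $M$ contains the ordered base for $T = V$, and Lemma \ref{lem:key} applies.

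For the converse, by Lemma \ref{lem:graphoid} we need only show that P1 and P2 are separations. Their conditioning set is $Z = S \cup pa_G(A \cup S)$, where $S = \emptyset$ if $B \notin U$ and $S = ne_G(A)$ if $B \in U$. Suppose that there is a $Z$-active route from $A$ to $B$, and take a shortest one. It never leaves $K$ by an edge directed forwards, since F would lead to a node of $Z \cup B$ in $de_G(A) \setminus K$, and there is none. It is not undirected, since then $B \in U$ and its second node would be a non-triplex node in $Z$, against Lemma \ref{lem:short}.

Let its first edge that is not undirected go from $C \in U$ to $D$. This edge has an arrowhead at $C$. So $C$ is the first node or a triplex node, and hence $C \in A \cup S$. The edge is not $C \la D$, for then $D$ would be in $Z$ and have a tail. Thus, $C \bi D$, and $D \in K \setminus U$ by C2. Now $D$ is outside $Z$, has an arrowhead and cannot have a tail, so it must be the last node $B$. Then, $B \notin U$, $S = \emptyset$ and $C = A$. This makes $A$ and $B$ adjacent, a contradiction.
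\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:triplex}}]
By Theorem \ref{the:pairwise}, two nodes $A$ and $B$ are non-adjacent iff some $Z$ separates them. For such a $Z$, no path $A, C, B$ is $Z$-active, so $C$ is a triplex node in it iff $C \notin Z$. Thus, $I(G)$ determines the adjacencies and triplexes of $G$.

Conversely, let $G$ and $H$ have the same adjacencies and triplexes. Then, they have the same routes, and an unshielded node of a route is a triplex node in both graphs or in neither. By symmetry and Lemmas \ref{lem:graphoid} and \ref{lem:key}, it is enough to show that $I(H)$ contains the ordered base of $G$ for $T = \{C : sp_G(C) = \emptyset\}$. Let $A \ci B | Z$ be in this base, and put $P = pst_G(A)$, $U = uc_G(A)$ and $S = Z \setminus P$. By definition,
\[
P \subseteq Z \cup B, \qquad S \subseteq U \cap T, \qquad \text{and} \qquad B \in U \text{ if } S \neq \emptyset.
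\]

Suppose that $H$ has a $Z$-active route from $A$ to $B$, and let $\rho = V_0, \ldots, V_n$ be a shortest one. Both $A$ and $B$ occur only once in it. We choose two indices.
\begin{itemize}
\item Let $j$ be the least index with $0 < j < n$, $V_{j-1} \in Z$ and $V_j \ra V_{j+1}$ in $H$. If there is none, let $j = n$.
\item Let $i$ be the greatest index with $0 < i < j$, $V_{i+1} \in Z$ and $V_{i-1} \la V_i$ in $H$. If there is none, let $i = 0$.
\end{itemize}
Let $\sigma = V_i, \ldots, V_j$. Each end of $\sigma$ is an end of $\rho$ or has a tail on its edge outside $\sigma$. So $V_i, V_j \notin Z$, and $\rho$ stays active in $H$ when $\sigma$ is replaced with any active route with the same ends. Therefore, $V_i \neq V_j$, and $\sigma$ is a shortest active route between them. Moreover, $\sigma$ has an inner node: Since $V_i, V_j \notin Z$, the equality $j = i+1$ would force $i = 0$ and $j = n$, whereas $A$ and $B$ are non-adjacent.

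\medskip
\noindent{\bf Case 1.} All the inner nodes of $\sigma$ are in $Z$. By Lemma \ref{lem:short} applied to $\sigma$, they are unshielded triplex nodes in $H$, and hence triplex nodes in $G$. We now argue in $G$. Since $V_i \notin Z \cup B$, we have $V_i \notin P$. As $V_{i+1}$ has no tail, it is not earlier than $V_i$, and so $V_{i+1} \in S$. Then, $B \in U$ and $P \subseteq Z$. Since $V_{i+1}$ has no spouse, its arrowhead comes from a parent. This parent is in $P \subseteq Z$, so it is an inner node of $\sigma$ with a tail, a contradiction.

\medskip
\noindent{\bf Case 2.} Some inner node of $\sigma$ is outside $Z$. Let $V_{k+1}, \ldots, V_{l-1}$ be a maximal run of such nodes. Then, $V_k \in Z \cup A$ and $V_l \in Z \cup B$, because $k = i$ forces $i = 0$ and $l = j$ forces $j = n$. By Lemma \ref{lem:short}(b) and the choice of $i$ and $j$, the nodes of the run are unshielded. So they are non-triplex nodes in $G$ as well. We again argue in $G$.

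The nodes of the run are outside $Z \cup \{A,B\}$, and thus outside $P$. None of them has a tail, since by F it would be earlier than $V_k$ or $V_l$, and so it would be in $P$. Hence, $V_k - \cdots - V_l$ is undirected, and its ends are outside $P$ too. From $V_k \in S \cup A$ we see that this subroute lies in $U$. From $V_l \in S \cup B$ we then see that $B \in U$. So $Z \cup \{A,B\}$ contains $U \cap T$, and $V_{k+1}$ must have a spouse. By C3 it is shielded, a contradiction.
\end{proof}

\end{document}
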